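# The Size of Spatial Branching Trees that Exclude the Zero Normals in $k$-Hyperplane Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the root disjunction of ISCA, a recent Spatial Branch and Bound method for $k$-Hyperplane Clustering, can be improved by a binary branching tree. ISCA splits the space of the $k$ normals in $\mathbb R^n$ into $(n+1)^k$ regions and obtains lower bounds within a factor $1/n^2$. We consider binary trees that branch on the normals, keep every feasible solution, and optimize the assignment exactly at their leaves. When the normals are unbounded, as in the standard formulation, we prove that a nonzero lower bound requires $(n+1)^k$ leaves on every instance. This holds even if each branching is an arbitrary pair of closed convex sets that couples all the normals. Moreover, no fixed tree with fewer than $(n+2)(n+1)^{k-1}$ leaves guarantees a factor better than $1/n^2$. For normals restricted to unit length, we show that the exact count fails, but that hyperplane branching still needs $\lfloor n/(2k)\rfloor^k$ leaves when $k$ is at most a small multiple of $\log n$. These bounds are beyond the reach of covering arguments, as $O(nk2^k)$ convex regions suffice if they need not come from a tree.

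## 1 Introduction

Given points $a_1,\dots,a_m\in\mathbb R^n$, the *$k$-Hyperplane Clustering* problem ($k$-HC) of Bradley & Mangasarian (2000) seeks $k$ hyperplanes of least total squared distance from the points, each point being charged for its nearest hyperplane. With $[k]:=\{1,\dots,k\}$ and $\|\cdot\|$ the Euclidean norm, its standard formulation is

$$\mathrm{OPT}:=\min_{w,\gamma}\Big\{\sum_{i\in[m]}\min_{j\in[k]}(a_i^\top w_j-\gamma_j)^2:\ \|w_j\|\ge1,\ j\in[k]\Big\}.\tag{1}$$

If a relaxation of (1) admits $w_j=0$ for even one $j$, its value is zero. Hence, Spatial Branch and Bound (SBB) yields a nonzero bound from branching on the normals only after all $k$ zero normals have been excluded.

Coniglio (2026) showed that midpoint branching spends at least $2^{k(n-1)}$ nodes on this task, and obtained much smaller counts with formulations that use auxiliary binary variables. ISCA (Anonymous, 2026) works directly on the normals. It places a regular simplex inside each of the $k$ unit balls and branches on its facets. The resulting *root disjunction* has $(n+1)^k$ regions and a tight approximation factor of $1/n^2$. Its authors attribute the behavior of ISCA for larger $k$ in part to this exponential count. It is natural to ask whether branchings that involve several normals at once could avoid it.

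Known techniques do not settle this question. Product bounds are available when every branching involves a single block of variables; see, e.g., Cheng & Basu (2026). For general disjunctions, the usual arguments count constraints (Dadush & Tiwari, 2020; Dey et al., 2023) or exhibit points that no convex leaf can share, as with hiding sets (Kaibel & Weltge, 2015) and the midpoint lemma (Lubin et al., 2017). Arguments of the latter kind apply to all convex covers, and so cannot give more than $O(nk2^k)$ here (Section 5). Gläser & Pfetsch (2023) go beyond both by interpolation, for refutations of integer programs. Björner & Lovász (1994) bound the size of linear decision trees for a subspace arrangement through the Betti numbers of its complement. For the subspaces $\{w_j=0\}$, these sum to only $2^k$.

**Contributions.** We prove that, for Formulation (1), the smallest binary tree of convex sets that excludes the zero normals has exactly $(n+1)^k$ leaves, and that $1/n^2$ is the best factor such a tree can guarantee. The usual symmetry-breaking inequalities on the first coordinates of the normals lower the count to exactly $n^k$. The proof rests on a potential, built from the lineality space of a node, that is subadditive under every two-term convex disjunction. For bounded normals, we give a tree with $8<3^2$ leaves for $n=k=2$. We then prove, by a different argument, that hyperplane branching still needs order $n^k$ leaves for every fixed $k$. Our lower bounds do not cover branching on assignments or on auxiliary binary variables.

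## 2 The tree model

Let $W:=(\mathbb R^n)^k$, whose elements $w=(w_1,\dots,w_k)$ have $k$ *blocks*, and let $\mathbb S$ be the unit sphere of $\mathbb R^n$. Unless stated otherwise, $n\ge2$. We consider the feasible set of (1) and its normalized version,

$$F:=\{w\in W:\|w_j\|\ge1,\ j\in[k]\},\qquad \Sigma:=\mathbb S^k.$$

All proofs are given in Appendix A.

### 2.1 Trees of convex sets

For $X\in\{F,\Sigma\}$, an *$X$-tree* $\mathcal T$ is a finite rooted binary tree whose nodes are closed convex subsets of $W$, possibly empty. Its root contains $X$, and the children $C',C''$ of every inner node $C$ satisfy

$$C\cap X\subseteq C'\cup C''.$$

A leaf is *live* if it meets $X$, and the *size* $|\mathcal T|$ is the number of live leaves. Infeasible leaves are thus free, and so are cutting planes and bound tightenings that are valid for $C\cap X$.

The tree is *linear* if, for every inner node $C$, there is an open or closed half-space $H$ with $C\cap X\cap H\subseteq C'$ and $(C\cap X)\setminus H\subseteq C''$. Variable branching and branching on general hyperplanes both give linear trees.

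### 2.2 The relaxation given by a tree

Let $\mathrm{OPT}_{\mathcal T}$ be the infimum of the objective of (1) over all $\gamma$ and all $w$ in the live leaves. As in the analysis of ISCA, the assignment is optimized exactly. The *radius* of the tree is

$$r(\mathcal T):=\inf\{\|w_j\|: w\text{ belongs to a live leaf},\ j\in[k]\}.$$

The following lemma shows that the radius determines the strength of the relaxation:

**Lemma 1.** *On every instance, $r(\mathcal T)^2\,\mathrm{OPT}\le\mathrm{OPT}_{\mathcal T}\le\mathrm{OPT}$, and $\mathrm{OPT}_{\mathcal T}=0$ if $r(\mathcal T)=0$. For every $\mathcal T$ and $\varepsilon>0$, some instance with $\mathrm{OPT}>0$ has $\mathrm{OPT}_{\mathcal T}\le(r(\mathcal T)^2+\varepsilon)\,\mathrm{OPT}$.*

The root disjunction of ISCA has a binary counterpart of the same size and guarantee:

**Proposition 2.** *There is a linear $F$-tree of size at most $(n+1)^k$ and radius at least $1/n$.*

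## 3 An exact lower bound

For $0<r<1$ and $Z\subseteq\mathbb S$, let $\nu_r(Z)$ be the least number of caps $\{z\in\mathbb S:v^\top z\ge r\}$, with $\|v\|=1$, that cover $Z$. In particular, $\nu_r(\emptyset)=0$. Let $c_n(r):=\nu_r(\mathbb S)$. The next lemma is classical; its second part is the inequality between the inradius and the circumradius of a simplex.

**Lemma 3.** *We have $c_n(r)\ge n+1$. If $r>1/n$, then $c_n(r)\ge n+2$.*

If all the regions are products $C_1\times\dots\times C_k$ and each branching refines one factor, as in ISCA, a product bound is immediate: the quantity $\prod_j\nu_r(C_j\cap\mathbb S)$ is subadditive. Our main theorem allows arbitrary coupling between the normals.

**Theorem 4.** *Let $n,k\ge1$ and $0<r<1$. Every $F$-tree with radius at least $r$ has size at least $c_n(r)\,(n+1)^{k-1}$.*

It follows that neither the size nor the factor of the root disjunction can be improved on its own:

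**Corollary 5.**

*(i) On every instance with $\mathrm{OPT}>0$, the least size of an $F$-tree with $\mathrm{OPT}_{\mathcal T}>0$ is exactly $(n+1)^k$.*

*(ii) If $(n+1)^k\le N<(n+2)(n+1)^{k-1}$, the best factor that a fixed $F$-tree of size at most $N$ guarantees over all instances is exactly $1/n^2$.*

*(iii) If $F$ is further restricted by $w_{j1}\ge0$, $j\in[k]$, with or without $w_{11}\le\dots\le w_{k1}$, the least size in (i) is exactly $n^k$.*

In (i), the tree may depend on the data. It may also branch on $\gamma$, as intersecting its nodes with $\{\gamma=0\}$ gives an $F$-tree.

We now describe the potential behind Theorem 4. Fix $r$, write $\nu:=\nu_r$, and let $I:=[k-1]$. For $S\subseteq I$, call $x\in W$ an *$S$-point* if

$$x_j=0\ \ (j\in S),\qquad \|x_j\|\ge1\ \ (j\in I\setminus S),\qquad \|x_k\|=1.$$

For a closed convex set $C$, let

$$Z_S(C):=\{x_k:x\in C\text{ is an }S\text{-point}\},\qquad V(C):=\{y\in W:y_k=0,\ C+\mathbb Ry=C\}.$$

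For a subspace $V\subseteq\{y:y_k=0\}$, $J\subseteq I$, and $j\in[k]$, define

$$G_j(V,J):=\{y\in V:y_i=0\text{ whenever }i\in J\text{ or }i<j\},$$

$$d_j(V,J):=\dim\{y_j:y\in G_j(V,J)\},\qquad g_S(V):=\prod_{j\in S}d_j(V,S\setminus\{j\}),$$

with $g_\emptyset:=1$. The potential is

$$\Phi(C):=\sum_{S\subseteq I}g_S(V(C))\,\nu(Z_S(C)).$$

Informally, $S$ is a set of normals that can still vanish together in $C$, and $g_S$ measures how freely they can move. The order of the blocks in $G_j$ prevents a direction that moves several normals from being charged more than once. At the root, $g_S=n^{|S|}$, and these weights sum to $(n+1)^{k-1}$.

The key step is in the spirit of deletion and restriction for hyperplane arrangements (Zaslavsky, 1975). The weight lost when a branching destroys a direction is repaid by a term that appears in both children.

**Lemma 6.** *If $C,C',C''$ are closed convex sets with $C\cap F\subseteq C'\cup C''$, then $\Phi(C)\le\Phi(C')+\Phi(C'')$.*

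## 4 Bounded normals

Theorem 4 uses the lines contained in the nodes. Solvers, including the implementation of ISCA, impose bounds on the normals, and thereby remove these lines. The following example shows that the exact count depends on this choice:

**Proposition 7.** *For $n=2$ and even $k$, there is a linear $\Sigma$-tree, rooted at the product of the unit discs, with positive radius and size at most $8^{k/2}<3^k$.*

The exponent $k$ nevertheless survives in high dimension:

**Theorem 8.** *If $n\ge4(k+1)\,25^k\ln n$, every linear $\Sigma$-tree with positive radius has size at least $\lfloor n/(2k)\rfloor^k$.*

The hypothesis holds for $k\le0.3\ln n$ and $n$ large. The root may be any closed convex set containing $\Sigma$, such as $[-1,1]^{nk}$. Together with Proposition 2, the theorem shows that the least size of a linear $\Sigma$-tree with positive radius is $\Theta(n^k)$ for every fixed $k$.

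## 5 Disjunctions that are not trees

To see that the preceding bounds are caused by the tree structure, we apply the standard hitting-set argument with Vandermonde vectors. We define the radius of a family of convex sets as we did for the live leaves of a tree.

**Proposition 9.** *Let $N_0:=k(n-1)+1$.*

*(i) $F$ is covered by a family of $N_02^k$ polyhedra with positive radius.*

*(ii) If each $w\in F$ only has to be covered up to the signs of its blocks, then $N_0$ polyhedra with positive radius suffice, and no smaller family of convex sets with positive radius does.*

For $n=7$ and $k=3$, the largest parameters in the experiments on ISCA, an $F$-tree needs 512 leaves, or 343 with the inequalities of Corollary 5(iii). The two families above have 152 and 19 members. We only claim that their factor is positive.

Linearity cannot be dropped from Theorem 8. Indeed, $\Sigma$ lies on a Euclidean sphere, so each of its closed subsets is the intersection of $\Sigma$ with its own convex hull. A nonlinear $\Sigma$-tree can therefore split off the polyhedra in (i) one at a time.

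## 6 Concluding remarks

We have shown that, for the standard formulation of $k$-HC, no binary convex branching on the normals improves on the $(n+1)^k$ regions of ISCA, nor on its worst-case factor $1/n^2$ at that size. Savings have to come from outside this model, for example from symmetry, normalization, assignment branching, or multiway disjunctions that couple the normals.

Two questions remain open. We do not know the growth rate in $k$ of the smallest linear $\Sigma$-tree for fixed $n$. We also do not know the analogue of Theorem 4 for the constraints $\|x_i-x_\ell\|\ge1$ of packing problems, whose blocks are linearly dependent.

## A Proofs

We use two standard facts.

First, if all the points of a nonempty convex set have norm at least $r>0$, the set lies in a half-space $\{z:v^\top z\ge r\}$ with $\|v\|=1$. It suffices to take $v$ in the direction of the least-norm point of its closure.

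Second, let $C$ be closed and convex with recession cone $\operatorname{rec}C$, where $\operatorname{rec}\emptyset:=\emptyset$. If, for some $x$, we have $x+ty\in C$ for arbitrarily large $t$, then $y\in\operatorname{rec}C$ (Rockafellar, 1970, Theorem 8.3). If $\pm y\in\operatorname{rec}C$, then $C+\mathbb Ry=C$.

**Proof of Lemma 1.** Let $r:=r(\mathcal T)$. The live leaves cover $\Sigma$, which contains the normals of an optimal solution, so $\mathrm{OPT}_{\mathcal T}\le\mathrm{OPT}$. The objective at $(w,0)$ is at most $\|w_j\|^2\sum_i\|a_i\|^2$ for every $j$, so $r=0$ implies $\mathrm{OPT}_{\mathcal T}=0$. If $r>0$, dividing a relaxed solution by $r$ makes it feasible, so $\mathrm{OPT}\le\mathrm{OPT}_{\mathcal T}/r^2$.

For the last claim, we may assume $r>0$. After relabeling, some $w$ in a live leaf has $\|w_k\|^2\le r^2+\varepsilon$. Choose distinct hyperplanes $H_1,\dots,H_{k-1}$ that miss the origin and have normals $w_1,\dots,w_{k-1}$. On each of them, choose $k(n-1)+1$ points, any $n$ of which are affinely independent. The instance consists of these points multiplied by $\lambda$, together with $\pm e_1,\dots,\pm e_n$. Using the hyperplanes $\lambda H_\ell$ and $\gamma_k=0$ gives $\mathrm{OPT}_{\mathcal T}\le2\|w_k\|^2$. It remains to show that $\mathrm{OPT}\ge2$ for large $\lambda$.

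Suppose that, for arbitrarily large $\lambda$, some $k$ hyperplanes have cost below 2. For each $\ell<k$, one of them, $P_\ell$, is within $\sqrt2$ of $n$ of the points on $\lambda H_\ell$. Affine independence gives $\lambda^{-1}P_\ell\to H_\ell$. For large $\lambda$, the $P_\ell$ are therefore distinct and at distance more than 3 from the origin. All the points $\pm e_i$ must then be served by the remaining hyperplane. With a unit normal and offset $\gamma$, this costs $2+2n\gamma^2\ge2$, a contradiction. □

**Proof of Proposition 2.** Let $v_1,\dots,v_{n+1}$ be the vertices of a regular simplex $\Delta$ inscribed in $\mathbb S$, so that $\Delta=\{z:-v_i^\top z\le1/n,\ i\in[n+1]\}$. Fix $j$ and a node $C_0$, and let

$$H_i:=\{w:-v_i^\top w_j\ge1/n\},\qquad C_i:=C_{i-1}\setminus\operatorname{int}H_i.$$

For $i<n$, give $C_{i-1}$ the children $C_{i-1}\cap H_i$ and $C_i$. We call this step *peeling off* $H_i$. Give $C_{n-1}$ the children $C_{n-1}\cap H_n$ and $C_{n-1}\cap H_{n+1}$.

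A point of $C_{n-1}$ outside $H_n\cup H_{n+1}$ has $w_j\in\Delta$. Moreover, $w_j$ is not a vertex, as each vertex lies on all facets but one. Hence $\|w_j\|<1$, and no feasible point is lost. We obtain $n+1$ leaves, each with $\|w_j\|\ge1/n$. Starting from $W$, apply this construction to all current leaves for $j=1,\dots,k$ in turn. □

**Proof of Lemma 3.** If caps with centers $v_1,\dots,v_N$ cover $\mathbb S$, the support function of $P:=\operatorname{conv}\{v_i\}$ is at least $r$ on $\mathbb S$. Thus $P$ contains the ball of radius $r$ around the origin, and $N\ge n+1$.

If $N=n+1$, then $P$ is a simplex containing each $-rv_i$. As $0=\frac1{1+r}(-rv_i)+\frac r{1+r}v_i$, each barycentric coordinate of the origin is at least $r/(1+r)$. Summing gives $(n+1)r\le1+r$, i.e., $r\le1/n$. □

**Proof of Theorem 4.** We use Lemma 6, which is proved below, and the following two observations on a subspace $V\subseteq\{y:y_k=0\}$.

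**(A)** Let $x$ be an $S$-point and $J\subseteq S$. Suppose that $y\in V$ vanishes on the blocks in $J$ and on none of those in $S\setminus J$. Then $x+ty$ is a $J$-point with last block $x_k$ for all large $|t|$. This holds because each block of $x+ty$ is either constant or tends to infinity in norm.

**(B)** If $g_S(V)>0$, some $y\in V$ has $y_j\ne0$ for all $j\in S$. Indeed, each $\{y\in V:y_j=0\}$, $j\in S$, is a proper subspace, and finitely many proper subspaces cannot cover $V$.

By (A) and (B), if $\Phi(C)>0$, then $C$ contains an $\emptyset$-point, which belongs to $F$. Hence, leaves that are not live have $\Phi=0$.

A live leaf $C$ contains no $S$-point with $S\neq\emptyset$, and $Z_\emptyset(C)$ lies in a single cap by the first standard fact. Hence $\Phi(C)\le1$.

The root is a convex set containing $F$, so it is $W$. There, $Z_S=\mathbb S$ and $g_S=n^{|S|}$ for all $S$. Applying Lemma 6 at every inner node yields

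$$|\mathcal T|\ge\Phi(W)=c_n(r)\sum_{S\subseteq I}n^{|S|}=c_n(r)(n+1)^{k-1}.\qquad\square$$

**Proof of Corollary 5.** Parts (i) and (ii) follow from Lemma 1, Proposition 2, Lemma 3, and Theorem 4.

In (iii), it remains true that $\mathrm{OPT}_{\mathcal T}>0$ if and only if the radius is positive. The added inequalities hold on the subspace $\{w:w_{j1}=0,\ j\in[k]\}\cong(\mathbb R^{n-1})^k$. Intersecting all the nodes with it and applying Theorem 4 in dimension $n-1$ gives at least $n^k$ live leaves.

Conversely, let $u_1,\dots,u_n$ be the vertices of a regular simplex centered at the origin of $\mathbb R^{n-1}$. Every nonzero $z\in\mathbb R^n$ with $z_1\ge0$ has $\max_i(1,u_i)^\top z>0$. By compactness, this maximum exceeds some fixed $\varepsilon>0$ when also $\|z\|\ge1$. Peeling off the $n$ half-spaces $(1,u_i)^\top w_j\ge\varepsilon$ thus leaves an infeasible remainder. Doing so for each $j$ gives at most $n^k$ live leaves. □

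**Proof of Lemma 6.** Let $V:=V(C)$. We may assume $\Phi(C)>0$, so that $C$ contains an $\emptyset$-point $x$. Note that each $g_S$ is nondecreasing in its subspace, and that $\nu$ is monotone and subadditive.

For every $y\in V$, (A) gives $x+ty\in C\cap F\subseteq C'\cup C''$ for all large $t$. Hence

$$V=K'\cup K'',\qquad K':=V\cap\operatorname{rec}C',\quad K'':=V\cap\operatorname{rec}C''.$$

We shall use the following consequence of (A) and (B).

**(C)** Suppose that $V'\subseteq V\cap V(C')\cap V(C'')$ is a subspace with $g_S(V')>0$. Then every $S$-point of $C$ lies in $C'\cup C''$.

Indeed, a translation by a vector of $V'$ turns it into an $\emptyset$-point of $C$, which lies in $C'$ or $C''$. Both sets are invariant under the opposite translation.

*Case 1: one of $K',K''$ equals $V$.* Say $K'=V$, so that $V\subseteq V(C')$. If all the $\emptyset$-points of $C$ lie in $C'$, the argument for (C) gives $Z_S(C)\subseteq Z_S(C')$ whenever $g_S(V)>0$. Hence $\Phi(C)\le\Phi(C')$.

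Otherwise, choose the $\emptyset$-point $x$ outside $C'$. Then $x+V$ misses $C'$, so $x+ty\in C''$ for every $y\in V$ and all large $t$. Thus $V\subseteq V(C'')$. By (C), $Z_S(C)\subseteq Z_S(C')\cup Z_S(C'')$ whenever $g_S(V)>0$, and the lemma follows.

*Case 2: $K'$ and $K''$ are both proper subsets of $V$.* They are nonempty closed convex cones, so each lies in a closed half-space of $V$ bounded by a hyperplane through the origin. As they cover $V$, these half-spaces are opposite. As they are closed, it follows that

$$K'=\{y\in V:h(y)\ge0\},\qquad K''=\{y\in V:h(y)\le0\}$$

for a nonzero linear form $h$ on $V$. Let $V':=\ker h$. Then $V'\subseteq V(C')\cap V(C'')$. We proceed in three steps.

*Step 1: for each $J\subseteq I$, at most one dimension drops.* For $j\in I\setminus J$, let

$$\delta(J,j):=d_j(V,J)-d_j(V',J).$$

Let $\epsilon_j\in\{0,1\}$ be the codimension of $G_j(V',J)$ in $G_j(V,J)$. The spaces $G_j(V,J)$ decrease with $j$, and so $\epsilon_j$ is nonincreasing. Since $d_j=\dim G_j-\dim G_{j+1}$, we have $\delta(J,j)=\epsilon_j-\epsilon_{j+1}$. Hence $\delta(J,j)$ equals 1 for at most one $j$, and 0 for all the others.

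If $\delta(J,j)=1$, then $h$ vanishes on $G_{j+1}(V,J)$ but not on $G_j(V,J)$. In that case, there is a vector $y\in V$ with

$$h(y)=1,\qquad y_j\ne0,\qquad y_i=0\ \text{ whenever }i\in J\text{ or }i<j.\tag{2}$$

*Step 2: the loss of weight.* We claim that, for all $S\subseteq I$,

$$g_S(V)\le g_S(V')+\sum_{j\in S}\delta(S\setminus\{j\},j)\,g_{S\setminus\{j\}}(V').\tag{3}$$

Telescoping gives

$$g_S(V)-g_S(V')=\sum_{j\in S}\delta(S\setminus\{j\},j)\prod_{i\in S,\,i<j}d_i(V,S\setminus\{i\})\prod_{i\in S,\,i>j}d_i(V',S\setminus\{i\}).$$

Fix $j\in S$ with $\delta(J,j)=1$, where $J:=S\setminus\{j\}$, and let $y$ satisfy (2). It suffices to bound the factor of each $i\in J$ by $d_i(V',J\setminus\{i\})$.

For $i>j$, this follows from $G_i(V',S\setminus\{i\})\subseteq G_i(V',J\setminus\{i\})$. For $i<j$, the map $u\mapsto u-h(u)y$ sends $G_i(V,S\setminus\{i\})$ into $G_i(V',J\setminus\{i\})$ and leaves block $i$ unchanged, by (2). This proves (3).

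*Step 3: the loss is repaid.* We claim that, whenever $g_J(V')>0$,

$$\nu(Z_J(C))+\sum_{j\in I\setminus J}\delta(J,j)\,\nu(Z_{J\cup\{j\}}(C))\le\nu(Z_J(C'))+\nu(Z_J(C'')).\tag{4}$$

If all the $\delta(J,j)$ vanish, this follows from (C). Otherwise, let $j$ be the unique index with $\delta(J,j)=1$, and let $y$ satisfy (2).

Let $p\in C$ be a $J$-point or a $(J\cup\{j\})$-point. By (A), $p+ty$ is a $J$-point of $C$ with last block $p_k$ for all large $|t|$. By (C), it lies in $C'\cup C''$. Since $y\notin\operatorname{rec}C''$, it lies in $C'$ for large positive $t$. Since $-y\notin\operatorname{rec}C'$, it lies in $C''$ for large negative $t$. Thus $Z_J(C)$ and $Z_{J\cup\{j\}}(C)$ are both contained in $Z_J(C')\cap Z_J(C'')$, which proves (4).

To conclude, multiply (3) by $\nu(Z_S(C))$ and sum over $S$. Collecting the coefficient of each $g_J(V')$ and applying (4), we obtain

$$\Phi(C)\le\sum_{J\subseteq I}g_J(V')\big(\nu(Z_J(C'))+\nu(Z_J(C''))\big)\le\Phi(C')+\Phi(C'').\qquad\square$$

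**Proof of Proposition 7.** Let $k=2$ first. Identify $\mathbb R^2$ with $\mathbb C$, and let $\zeta:=e^{\mathrm i\pi/4}$. The vectors $b_t:=(\zeta^t,\zeta^{3t})\in\mathbb R^4$, $t=0,\dots,3$, are pairwise orthogonal and have norm $\sqrt2$. For $w\in\Sigma$, we therefore have $\sum_t(b_t^\top w)^2=4$, and so $\max_t|b_t^\top w|\ge1$.

Equality would imply $w=\frac12\sum_t\sigma_tb_t$ with $\sigma_t=\pm1$, and then

$$\|w_1\|^2=1+\tfrac{\sqrt2}{4}(\sigma_0\sigma_1+\sigma_1\sigma_2+\sigma_2\sigma_3-\sigma_0\sigma_3).$$

The four terms in parentheses have product $-1$, so their sum is $\pm2$. This contradicts $\|w_1\|=1$. By compactness, $\max_t|b_t^\top w|>1+\varepsilon$ on $\Sigma$ for some $\varepsilon>0$.

Peel off the eight half-spaces $\pm b_t^\top w\ge1+\varepsilon$ from the product of the two discs. The remainder misses $\Sigma$. In each of the eight leaves, $\|w_1\|+\|w_2\|\ge1+\varepsilon$ and both norms are at most 1, so both are at least $\varepsilon$. For even $k$, treat the normals in pairs. □

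For Theorem 8, a *half-space* is a set $\{w:b^\top w\le\eta\}$ or $\{w:b^\top w<\eta\}$, where the normal $b$ may be zero. A *decision tree* tests membership in a half-space at each inner node. For a product $U=U_1\times\dots\times U_s$ of Euclidean subspaces, let

$$Q_U(R):=\Big\{w\in U:\sum_j\|w_j\|\le R\Big\},\qquad |b|_U:=\max_j\|\operatorname{proj}_{U_j}b_j\|.$$

A half-space with normal $b$ that contains $Q_U(R)$ contains every $w$ with $b^\top w\le R\,|b|_U$.

**Lemma 10.** *Let $d,q,M$ be positive integers, and let $\tau>0$ satisfy $2Me^{-d\tau^2/2}<1$. Put $r_s:=(5^s-1)\tau$ and $R_s:=\frac54r_s$. Let $s\ge0$ satisfy $r_s\le1$, and let $U=U_1\times\dots\times U_s$ with $\dim U_j\ge d+sq$ for all $j$. Let $\mathcal D$ be a decision tree on $U$, and let $\mathcal G$ be a family of half-spaces containing $Q_U(R_s)$, with at most $M$ half-spaces in $\mathcal D$ and $\mathcal G$ together.*

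*Call a point admissible if all its blocks have unit norm and it lies in every member of $\mathcal G$. If no two admissible points that are opposite in some block reach the same leaf, then $\mathcal D$ has at least $q^s$ leaves.*

**Proof of Lemma 10.** We use induction on $s$, the case $s=0$ being trivial. Let $s\ge1$ and $r:=r_s$. We have

$$s\tau\le r\le R_s,\qquad R_{s-1}+\tau=r/4,\qquad r+\tau+R_{s-1}=R_s.\tag{5}$$

For a uniform unit vector $z$ in a space of dimension at least $d$, we have $\Pr(|c^\top z|>\tau\|c\|)\le2e^{-d\tau^2/2}$ (Ball, 1997, Lemma 2.2). By the union bound, every subspace $E\subseteq U_j$ of dimension at least $d$ contains a unit vector $z$ with

$$|b_j^\top z|\le\tau\,\|\operatorname{proj}_Eb_j\|\quad\text{for the normals }b\text{ of all half-spaces of }\mathcal D\text{ and }\mathcal G.\tag{6}$$

*The path of the origin.* Let $H_1,\dots,H_L$ be the successive half-spaces along the path that the origin follows in $\mathcal D$, each taken on the side containing the origin. Let $b^t$ be the normal of $H_t$, and let $\mathcal D_t$ be the subtree entered upon failing $H_t$.

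Set $U^0:=U$. We say that $t$ *hits* block $j$ if $H_t$ does not contain the ball of radius $r$ in $U_j^{t-1}$, the other blocks being zero. In that case, let $U_j^t:=U_j^{t-1}\cap(b_j^t)^\perp$, which lowers the dimension by one. Otherwise, let $U_j^t:=U_j^{t-1}$. By convexity, $H_t\supseteq Q_{U^t}(r)$. With $\beta_t:=|b^t|_{U^t}$, it follows that

$$(b^t)^\top w\le r\beta_t\ \Longrightarrow\ w\in H_t.\tag{7}$$

Some block is hit at least $q$ times. Otherwise, each $U_j^L$ has dimension at least $d$ and contains a unit vector $z_j$ satisfying (6). By (5) and (7), both $z=(z_1,\dots,z_s)$ and $-z$ would be admissible and would reach the leaf of the origin.

Let $j$ be a block that is first to receive $q$ hits, at times $t_1<\dots<t_q$. Let $u_i$ be the normalized projection of $b_j^{t_i}$ onto $U_j^{t_i-1}$. The vectors $u_1,\dots,u_q$ are orthonormal, and $u_i\in U_j^t$ for $t<t_i$. Moreover, $ru_i$, placed in block $j$, lies outside $H_{t_i}$.

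*Disjoint subtrees.* We say that $t$ is *attached* to $i$ if $t<t_i$ and $(b_j^t)^\top u_i>\frac34\beta_t$. By Bessel's inequality,

$$\sum_{i:\,t_i>t}\big((b_j^t)^\top u_i\big)^2\le\beta_t^2,$$

so each $t$ is attached to at most one $i$. None of $t_1,\dots,t_q$ is attached, because $b_j^t\perp U_j^t$ at these times.

Let $\mathcal D^{(i)}$ be the following decision tree. It tests, in order, the half-spaces $H_t$ with $t$ attached to $i$, and enters $\mathcal D_t$ at the first failure. If there is no failure, it enters $\mathcal D_{t_i}$. The trees $\mathcal D^{(1)},\dots,\mathcal D^{(q)}$ use disjoint sets of leaves of $\mathcal D$. It thus suffices to show that each has at least $q^{s-1}$ leaves.

*Fixing one normal.* Fix $i$, and choose a unit vector $z\in U_j^{t_i}$ satisfying (6). Consider the slice on which

$$w_j=ru_i+\sqrt{1-r^2}\,z,\qquad w_\ell\in U_\ell':=U_\ell^{t_i-1}\cap(b_\ell^{t_i})^\perp\quad(\ell\ne j).$$

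Here $\|w_j\|=1$. By the choice of $j$, $\dim U'_\ell\ge d+(s-1)q$. On the slice, $(b^{t_i})^\top w=r\,(b_j^{t_i})^\top u_i$, so the slice misses $H_{t_i}$.

Let $\mathcal G'$ consist of the members of $\mathcal G$ and of the half-spaces $H_t$ with $t<t_i$ not attached to $i$, all restricted to the slice. Take $w$ in the slice with $\sum_{\ell\ne j}\|w_\ell\|\le R_{s-1}$. By (5) and (6), each such $H_t$ satisfies

$$(b^t)^\top w\le\big(\tfrac34r+\tau+R_{s-1}\big)\beta_t=r\beta_t,$$

and each member of $\mathcal G$, with normal $b$, satisfies

$$b^\top w\le(r+\tau+R_{s-1})\,|b|_U=R_s\,|b|_U.$$

Identifying the slice with $U':=\prod_{\ell\ne j}U'_\ell$, we conclude that every member of $\mathcal G'$ contains $Q_{U'}(R_{s-1})$.

A point of the slice that is admissible for $\mathcal G'$ is admissible for $\mathcal G$, and it reaches the same leaf in $\mathcal D^{(i)}$ as in $\mathcal D$. The number of half-spaces has not increased. The induction hypothesis therefore applies to $\mathcal D^{(i)}$ and $\mathcal G'$, and gives $q^{s-1}$ leaves. □

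**Proof of Theorem 8.** Let $q:=\lfloor n/(2k)\rfloor$, and suppose that $|\mathcal T|<q^k$. The half-spaces in the definition of a linear tree form a decision tree that sends each point of $\Sigma$ to a live leaf containing it. Delete the branches that no point of $\Sigma$ reaches, and contract the nodes left with one child. The resulting tree $\mathcal D$ has at most $|\mathcal T|$ leaves and fewer than $n^k$ inner nodes.

Two points of $\Sigma$ that are opposite in block $j$ cannot reach the same leaf, since their midpoint would lie in a live leaf and have $w_j=0$.

Take $s=k$, $U=W$, $\mathcal G=\emptyset$, $d=\lceil n/2\rceil$, $M=n^k$, and $\tau=5^{-k}$. Then $d+kq\le n$ and $r_k\le1$. The hypothesis of the theorem forces $n>2$ and $q\ge1$, and it gives

$$\frac{d\tau^2}{2}\ge\frac{n}{4\cdot25^k}\ge(k+1)\ln n>\ln(2M).$$

By Lemma 10, $\mathcal D$ has at least $q^k$ leaves, a contradiction. □

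**Proof of Proposition 9.** Let $v_t:=(1,t,\dots,t^{n-1})$, $t\in[N_0]$. A nonzero vector is orthogonal to at most $n-1$ of these. Hence, for every $w\in F$, some $t$ has $v_t^\top w_j\ne0$ for all $j$. By compactness of $\Sigma$ and scaling, there is $\varepsilon>0$ with $\max_t\min_j|v_t^\top w_j|\ge\varepsilon$ on $F$. The polyhedra

$$\{w:\sigma_jv_t^\top w_j\ge\varepsilon,\ j\in[k]\},\qquad t\in[N_0],\ \sigma\in\{\pm1\}^k,$$

prove (i). Those with $\sigma=(1,\dots,1)$ prove the upper bound in (ii).

Conversely, take at most $k(n-1)$ convex sets with positive radius. By the first standard fact, the $t$-th set lies in $\{w:u_{tj}^\top w_j>0,\ j\in[k]\}$ for some vectors $u_{tj}$. Split the sets into $k$ groups of at most $n-1$ each. For each $j$, choose a unit vector $w_j$ orthogonal to $u_{tj}$ for all $t$ in the $j$-th group. No choice of signs places $w$ in any of the sets. □
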